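\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
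\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bo}{\bm{\omega}}

\title{Saddle-to-Saddle Dynamics and Width-Independent Sparsity\\ in Deep Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For deep non-linear homogeneous networks with small initialization, existing theory follows gradient flow from the origin to the first saddle point. This paper follows it through the later saddle points, for feed-forward networks of any depth with twice differentiable power activations of degree $p\geq2$, and for arbitrary training data. As the initialization scale $\delta$ vanishes, the trajectory approaches, along subsequences, a finite chain of orbits joining critical points. On the time scale $\delta^{1-p}$ after the first escape, a neuron keeps size $O(\delta)$ until an explicit differential equation attached to it blows up. If the saddle points and escape directions are non-degenerate, then for almost every escaping initialization the limit is unique, and every transition after the first recruits exactly one neuron. Without any non-degeneracy assumption, and as long as the weights stay bounded, the number of neurons recruited on this time scale is almost surely bounded by a constant that does not depend on the widths or on the input dimension.
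\end{abstract}

\section{Introduction}
A leading explanation for the generalization of overparameterized networks is that gradient-based training uses only a small part of their capacity. This effect is easiest to see when the initialization is small. The loss then decreases in steps, and the network appears to gain a few neurons at each step. The steps are believed to come from a trajectory that travels from one saddle point to another \citep{li2021,jacot2021}.

For deep non-linear networks, the beginning of this picture has been proved. Near the origin, the weights of a homogeneous network align with a KKT point of the \emph{Neural Correlation Function} (NCF) \citep{kh_early}. If that point satisfies a second-order condition, the weights follow a limiting path to a first saddle point, and the neurons that vanish at the KKT point stay small along the way \citep{kh_beyond}. Experiments in the latter work and in \citet{kh_np} suggest two further statements:
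\begin{itemize}
\item The pattern repeats. At each later saddle point some new neurons grow, and the others remain small until the next one.
\item The network obtained in this way is sparse, however wide the trained network is.
\end{itemize}
\citet{kh_np} list saddle-to-saddle dynamics in deep networks as an open problem. The analysis at the origin cannot simply be restarted, because the small weights arrive at a saddle point in a state produced by all of the earlier training. One has to compute this state, and to show that it has kept enough of the initial randomness to prevent many neurons from growing together.

\medskip\noindent\textbf{Our contributions.} We consider feed-forward networks of depth at least three, with a twice differentiable activation that is homogeneous of degree $p\geq2$. The data are arbitrary, all layers are trained together, and there is no explicit regularization.
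\begin{itemize}
\item \textbf{Dynamics beyond the first saddle point.} Theorem~\ref{thm:chain} describes the limits of gradient flow as the initialization scale $\delta$ vanishes. It gives the limiting equation of every small neuron across successive saddle points, and proves that a neuron stays of size $O(\delta)$ until its equation blows up. The saddle points may be degenerate.
\item \textbf{One neuron at a time.} Under second-order conditions, Theorem~\ref{thm:one} identifies the limit exactly. Each transition after the first recruits one neuron, and the plateau before it lasts an explicit multiple of $\delta^{1-p}$, at every depth.
\item \textbf{Width-independent sparsity.} Theorem~\ref{thm:sparse} needs no second-order condition. For every data set and almost every escaping initialization, it bounds the number of recruited neurons in terms of the sample size, depth, activation and loss alone.
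\end{itemize}
The statements about neurons cover training until the weights diverge, or until a plateau lasts much longer than $\delta^{1-p}$. We do not describe the neurons after such a plateau. Proposition~\ref{prop:stall} shows that for an open set of initializations of a wide network, such a plateau occurs only when each training point is either fitted or has output zero. The limit $\delta\to0$ is taken at fixed widths, and ReLU networks are not covered.

\subsection{Related Works}
Complete saddle-to-saddle limits are known for diagonal linear networks \citep{berthier,pesme}, for two-layer ReLU networks with orthogonal inputs \citep{boursier,town}, and for tensor factorization with diagonal targets \citep{yarotsky}. In the last work, activation times are blow-up times of decoupled equations. For two-layer networks, \citet{kunin} proposed alternating gradient flows, in which dormant neurons maximize a \emph{utility} and active neurons minimize the loss. They proved agreement with gradient flow for diagonal linear networks. We borrow their terminology, and the limit in Theorem~\ref{thm:one} is a deep counterpart of their process. \citet{zhang} identify fixed points and invariant manifolds in many architectures, and argue heuristically that training moves along them.

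For deep non-linear networks, \citet{kh_early,kh_beyond}, \citet{bantzis} and \citet{rawal} study the first escape. The work closest to ours is \citet{kh_np}. It proves that the small weights converge in direction when gradient flow is \emph{started} near a sparse saddle point, and it proposes a greedy algorithm, Neuron Pursuit, that adds neurons successively. The escape from that saddle point is studied there empirically. To our knowledge, the results below are the first to follow the neurons of a deep non-linear network from the origin through several saddle points on general data.

Several of our tools are adapted from elsewhere. The extraction of a chain of orbits is the compactness argument of Morse theory, combined with the length bound of \citet{kurdyka}. Limiting escape paths appear in \citet{li2021}, \citet{jacot2021} and \citet{kh_beyond}. We discard null sets with stable manifolds, as in \citet{lee}, and we study blow-up in the self-similar variables of \citet{giga}. Lemmas~\ref{lem:core} and~\ref{lem:values} use Carath\'eodory-type reductions, which \citet{jacot2022} applied to networks with weight decay.

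\subsection{Organization}
Section~\ref{sec:setup} introduces the setting. Section~\ref{sec:dyn} describes the dynamics beyond the first saddle point, and Section~\ref{sec:sparse} derives the consequences for sparsity. Section~\ref{sec:conc} lists open questions. The remaining proofs are in the Appendix.

\section{Preliminaries and Problem Setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm. The terms ``null'' and ``almost every'' refer to Lebesgue measure. Constants $c,C>0$ may change from line to line, and never depend on $\delta$.

\medskip\noindent\textbf{Second-order conditions.} Let $F$ be $C^2$ and positively $\kappa$-homogeneous. A unit vector $\bu$ is a \emph{positive KKT point} of $F$ if $\nabla F(\bu)=\lambda\bu$, where $\lambda=\kappa F(\bu)>0$. It is \emph{second-order} if, for some $\Delta>0$,
\begin{equation}\label{eq:kkt}
\bq^\top\nabla^2F(\bu)\bq\leq(\lambda-\Delta)\|\bq\|^2\quad\text{for all }\bq\perp\bu,
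\end{equation}
and \emph{weakly second-order} if this holds with $\Delta=0$. A local minimizer of a $C^2$ function is \emph{Morse--Bott} if the nearby minimizers with the same value form a $C^1$ manifold, and the Hessian is positive definite on its normal spaces. This allows for the flat directions created by symmetries.

\medskip\noindent\textbf{Training setup.} For $L\geq3$, the network and the training loss are
\[
\cH(\x;\w)=\bW_L\sigma(\bW_{L-1}\cdots\sigma(\bW_1\x)\cdots),\qquad \cL(\w)=\sum_{i=1}^n\ell(\cH(\x_i;\w),y_i),
\]
where $\bW_l\in\R^{m_l\times m_{l-1}}$, $m_0=d$, $m_L=1$, and $\w$ contains all the weights.

\begin{assumption}\label{ass}
Either $\sigma(x)=x^2$ and $p=2$, or $\sigma(x)=\max(x,\alpha x)^p$ for some $\alpha\in\R$ and integer $p\geq3$. The loss $\ell$ is bounded below, $C^3$ in its first argument, and definable in an o-minimal structure on the real field.
\end{assumption}
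This assumption is in force throughout. It includes the square and logistic losses. The network is positively homogeneous of degree $D=1+p+\dots+p^{L-1}$, and $\cL$ has a locally Lipschitz Hessian. We study
\begin{equation}\label{eq:gf}
\dot\w=-\nabla\cL(\w),
\end{equation}
and write $\w^\delta(t)$ for the solution with $\w^\delta(0)=\delta\w_0$. Since $\cL$ is bounded below, solutions exist for all positive times.

\medskip\noindent\textbf{Neurons and utilities.} For a hidden neuron $j$, let $\bt_j=(\ba_j,\bb_j)$ consist of its incoming and outgoing weights. Neurons in adjacent layers share one coordinate. For a set $A$ of hidden neurons, the corresponding subnetwork is
\[
\WW_A=\{\w:\bt_j=\mathbf 0\text{ for all }j\notin A\}.
\]
Let $\bh_i^0=\x_i$, $\bz_i^l=\bW_l\bh_i^{l-1}$, $\bh_i^l=\sigma(\bz_i^l)$ and $\bg_i^l=-\partial\cL/\partial\bz_i^l$. The \emph{signal} $\pi(\w)$ is the list of all $\bh_i^l$ with $1\leq l<L$ and all $\bg_i^l$ with $1\leq l\leq L$. It is a $C^1$ function of $\w$. Given a signal $\pi$, the \emph{utility} of a neuron $j$ in layer $l$ is the $(p+1)$-homogeneous function
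\[
U^j_\pi(\ba,\bb)=\sum_{i=1}^n(\bb^\top\bg_i^{l+1})\,\sigma(\ba^\top\bh_i^{l-1}).
\]
We write $U^j_\w$ for $U^j_{\pi(\w)}$. By the chain rule, every solution of \eqref{eq:gf} satisfies the exact identity
\begin{equation}\label{eq:neuron}
\dot\bt_j=\nabla U^j_{\w(t)}(\bt_j),
\end{equation}
where the gradient is taken with the signal held fixed. We will use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item Each $\WW_A$ is invariant under \eqref{eq:gf}, in both time directions.
\item If $\w\in\WW_A$, the entries of $\pi(\w)$ that belong to neurons outside $A$ vanish. Signals with this property form a linear space $\Pi_A$ of dimension $n(2|A|+1)$. For $\pi\in\Pi_A$, the function $U^j_\pi$ does not depend on the weights joining $j$ to hidden neurons outside $A$.
\item By Euler's identity, $\|\ba_j\|^2-p\|\bb_j\|^2$ is conserved \citep[cf.][]{du}.
\end{enumerate}

\noindent\textbf{Early directional convergence.} The NCF is $\cN(\bu)=-\sum_i\ell'(0,y_i)\cH(\x_i;\bu)$. The next lemma is essentially due to \citet{kh_early}, and it applies to both the NCF and the utilities.

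\begin{lemma}\label{lem:blow}
Let $F$ be $C^2$, semialgebraic and positively $\kappa$-homogeneous, with $\kappa\geq3$. A solution of $\dot\bu=\nabla F(\bu)$ blows up at a finite time $T$ if and only if $F(\bu(t))>0$ for some $t\geq0$. In this case $\bu/\|\bu\|$ converges to a positive KKT point, and $(T-t)\|\bu(t)\|^{\kappa-2}$ has a finite positive limit. If $F(\bu(0))>0$, then $T\leq\|\bu(0)\|^2/F(\bu(0))$.
\end{lemma}

We call $\w_0$ \emph{escaping} if the solution of $\dot\bu=\nabla\cN(\bu)$, $\bu(0)=\w_0$, blows up. Equivalently, the direction of $\w_0$ lies in the stable set of a positive KKT point, as assumed in \citet{kh_beyond}. Negating $\bW_L$ negates $\cN$, so a standard Gaussian $\w_0$ is escaping with probability at least $\frac12\Pr(\cN(\w_0)\neq0)$. For an escaping $\w_0$, we write $T_0$ for the blow-up time, $\w_*$ for the limiting direction, and $A_1$ for the set of neurons that are non-zero in $\w_*$. The other neurons are called \emph{dormant}.

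\section{Gradient Flow Dynamics Beyond the First Saddle Point}\label{sec:dyn}

\subsection{Arbitrary Saddle Points}
We first determine the state in which the escape from the origin leaves the dormant neurons.

\begin{lemma}\label{lem:first}
Let $\w_0$ be escaping. For each $j\notin A_1$, the weights of neuron $j$ in the NCF flow have a finite limit $\bze_j$ as $t\to T_0$. For every sufficiently small $r_0>0$, the first time $\hat t_\delta$ at which $\|\w^\delta\|=r_0$ satisfies, as $\delta\to0$,
\[
\delta^{D-2}\hat t_\delta\to T_0,\qquad \bt_j^\delta(\hat t_\delta)/\delta\to\bze_j,\qquad \sup_{0\leq t\leq\hat t_\delta}\|\bt_j^\delta(t)\|=O(\delta).
\]
Replacing $r_0$ by a smaller constant changes $\hat t_\delta$ by $O(1)$.
\end{lemma}
Thus the dormant weights converge although the NCF flow as a whole diverges. We collect their limits in a vector $\bze\in\WW_{A_1}^\perp$. The following definition makes the notion of a saddle-to-saddle limit precise.

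\begin{definition}
A \emph{limit chain} of $\w_0$ consists of a sequence $\delta\to0$, times $t_1^\delta<\dots<t_J^\delta$ with diverging gaps, and non-constant solutions $\p_1,\dots,\p_J$ of \eqref{eq:gf} defined on $\R$, such that the following hold along the sequence.
\begin{enumerate}[label=(C\arabic*)]
\item $\w^\delta(t_k^\delta+t)\to\p_k(t)$ locally uniformly in $t$. There are critical points $\s_0=\mathbf 0,\s_1,\dots$ with $\p_k(-\infty)=\s_{k-1}$ and $\p_k(+\infty)=\s_k$. The last orbit may instead be unbounded, in which case $\s_J$ does not exist.
\item Put $t_0^\delta=-\infty$ and $t_{J+1}^\delta=\infty$. Whenever $\s_k$ exists,
\[
\lim_{T\to\infty}\limsup_{\delta\to0}\ \sup\big\{\|\w^\delta(t)-\s_k\|:\ t\geq0,\ t_k^\delta+T\leq t\leq t_{k+1}^\delta-T\big\}=0.
\]
\item The \emph{slow times} $\tau_k=\lim\delta^{p-1}(t_k^\delta-t_1^\delta)\in[0,\infty]$ exist for $1\leq k\leq J+1$.
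\end{enumerate}
\end{definition}
Let $J_0$ be the largest $k$ with $\tau_k<\infty$. Put $I=[0,\infty)$ if $\s_{J_0}$ exists, and $I=[0,\tau_{J_0}]$ otherwise. For each $j\notin A_1$, consider on $I$ the piecewise autonomous equation
\begin{equation}\label{eq:slow}
\frac{d\bxi_j}{d\tau}=\nabla U^j_{\s_k}(\bxi_j)\quad\text{for }\tau_k<\tau<\tau_{k+1},\qquad \bxi_j(0)=\bze_j.
\end{equation}
Let $T_j$ be the blow-up time of its continuous solution, with $T_j=\infty$ if there is none in $I$. The neurons \emph{recruited} up to transition $k\leq J_0$ form the set
\[
A_k=A_1\cup\{j:T_j\leq\tau_k\}.
\]

\begin{theorem}\label{thm:chain}
Let $\w_0$ be escaping. Every sequence $\delta\to0$ has a subsequence that carries a limit chain, and every limit chain has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\delta^{D-2}t_1^\delta\to T_0$ and $1\leq J\leq K$, where $K$ depends only on $n,L,\sigma,\ell$.
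\item For $j\notin A_1$, we have $\bt_j^\delta(t_1^\delta+\tau\delta^{1-p})/\delta\to\bxi_j(\tau)$, locally uniformly on $[0,\min(T_j,\sup I))$. Every finite $T_j$ equals one of $\tau_2,\dots,\tau_{J_0}$.
\item For $k\leq J_0$, $j\notin A_k$ and any fixed $T>0$,
\[
\sup_{0\leq t\leq t_k^\delta+T}\|\bt_j^\delta(t)\|=O(\delta).
\]
In particular, the whole orbit $\p_k$ lies in the subnetwork $\WW_{A_k}$.
\end{enumerate}
\end{theorem}
Part (iii) is the preservation of sparsity at later saddle points that \citet{kh_beyond} observed experimentally. Part (ii) shows what the network remembers: a dormant neuron is not reset by a transition, and its position reflects all the earlier plateaus.

\subsection{Non-Degenerate Saddle Points}
Theorem~\ref{thm:chain} allows the chain to depend on the subsequence, and it allows several neurons to be recruited together. Second-order conditions remove both possibilities. The limit is then given by the following \emph{recruitment process}, which does not involve $\delta$.

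\medskip\noindent\textbf{Step $1$.} Set $\tau_1=0$, and $\bxi_j(0)=\bze_j$ for $j\notin A_1$. Let $\p_1$ be the solution of \eqref{eq:gf} in $\WW_{A_1}$ with $\p_1(t)\to\mathbf 0$ and $\p_1(t)/\|\p_1(t)\|\to\w_*$ as $t\to-\infty$. This step is \emph{regular} if $\w_*$ is a second-order KKT point of $\cN$.

\medskip\noindent\textbf{Step $k+1$.} Stop if $\p_k$ is unbounded. Otherwise let $\s_k=\p_k(+\infty)$, and continue each $\bxi_j$, $j\notin A_k$, from time $\tau_k$ with $d\bxi_j/d\tau=\nabla U^j_{\s_k}(\bxi_j)$. Stop if none of them blows up. Otherwise let $j_k$ be the first neuron to blow up, $\tau_{k+1}$ its blow-up time, and $\bu_k$ its limiting direction. Set $A_{k+1}=A_k\cup\{j_k\}$. Let $\p_{k+1}$ be the solution of \eqref{eq:gf} in $\WW_{A_{k+1}}$ that tends to $\s_k$, with $\bt_{j_k}/\|\bt_{j_k}\|\to\bu_k$, as $t\to-\infty$. This step is \emph{regular} if $\s_k$ is a Morse--Bott local minimizer of $\cL$ restricted to $\WW_{A_k}$, and $\bu_k$ is a second-order KKT point of $U^{j_k}_{\s_k}$.

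\begin{theorem}\label{thm:one}
For almost every escaping $\w_0$, the following holds for as long as the steps of the recruitment process are regular.
\begin{enumerate}[label=(\roman*)]
\item The process is well defined. No two neurons tie for the first blow-up, and each $\p_k$ exists and is unique up to a time shift.
\item Every limit chain begins with the orbits, saddle points, slow times and sets $A_k$ of the process.
\item Let $t_k^\delta$ be the time at which $\cL(\w^\delta)=\cL(\p_k(0))$. As $\delta\to0$, without passing to a subsequence,
\[
\w^\delta(t_k^\delta+t)\to\p_k(t)\ \text{ locally uniformly},\qquad \delta^{D-2}t_1^\delta\to T_0,\qquad\delta^{p-1}(t_k^\delta-t_1^\delta)\to\tau_k.
\]
\end{enumerate}
If regular steps lead to a global minimizer $\s_k$ of $\cL$, then $J=k$, and the process describes the entire trajectory.
\end{theorem}
Depth affects the exponent of the first plateau only. For a three-layer network with square activation, the first plateau has length of order $\delta^{-5}$, and the later ones have length of order $\delta^{-1}$. Like Neuron Pursuit, the process alternates between adding a neuron and training the enlarged network. The new neuron is the winner of a race among the dormant neurons of all layers, and their starting positions depend on the whole past.

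Regularity of Step 1 is the hypothesis of \citet{kh_beyond}. The next example, verified in Appendix~\ref{app:ex}, shows that arbitrarily many regular steps occur at every depth.

\begin{example}\label{ex}
Take $\sigma(x)=x^2$, the square loss, $m_1\geq d\geq2$, and $P=2^{L-2}$. The inputs are the points $\x=(1,\epsilon c_2,\dots,\epsilon c_d)$ with $c_j\in\{-1,0,1\}$ and $\epsilon^2=1/(2P)$. The labels are
\[
y=(\x^\top M_*\x)^P,\qquad M_*=\operatorname{diag}(1,\eta,\dots,\eta^{d-1}).
\]
For every sufficiently small $\eta>0$, there is a non-empty open set of $\w_0$ for which the process makes $d$ regular steps and reaches zero loss. Step $k$ learns the $k$th input coordinate.
\end{example}

\subsubsection{Proof Outline of Theorem~\ref{thm:one}}
The proof rests on three lemmata. The first says that the escape from the origin preserves the randomness of the dormant weights.

\begin{lemma}\label{lem:memory}
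Let $A$ be a set of hidden neurons, and let $Z\subset\WW_A^\perp$ be null. The set of escaping $\w_0$ with $A_1=A$ and $\bze\in Z$ is null.
\end{lemma}

The second lemma is the main tool of the paper. By Theorem~\ref{thm:chain}(ii), each recruited neuron must blow up exactly at a transition time, which is one constraint on $\bze$. The transition times and saddle points may depend on $\bze$ in a way that we do not control, so the constraints are not independent events. However, they enter \eqref{eq:slow} through finitely many parameters. The lemma says that almost surely there are no more constraints than parameters.

\begin{lemma}\label{lem:count}
Fix sets of neurons $B_1\subset\dots\subset B_{k+1}$. For $r\leq k$, let $\Sigma_r\subset\Pi_{B_r}$ be a countable union of $C^1$ manifolds of dimension at most $q_r$. Suppose that
\[
|B_{k+1}\setminus B_1|>k+q_1+\dots+q_k.
\]
Then the escaping $\w_0$ that have a limit chain with $\tau_{k+1}<\infty$, $A_r=B_r$ for $r\leq k+1$, and $\pi(\s_r)\in\Sigma_r$ for $r\leq k$ form a null set.
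\end{lemma}

The third lemma shows that the direction of escape determines the orbit.

\begin{lemma}\label{lem:unique}
In each of the following cases, there is at most one solution of \eqref{eq:gf}, up to a time shift, with the stated behavior as $t\to-\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\w\to\mathbf 0$ and $\w/\|\w\|\to\bu$, where $\bu$ is a second-order positive KKT point of $\cN$.
\item $\w\in\WW_{A\cup\{j\}}$, $\w\to\s$ and $\bt_j/\|\bt_j\|\to\bu$. Here $j\notin A$, $\s$ is a Morse--Bott local minimizer of $\cL$ on $\WW_A$, and $\bu$ is a second-order positive KKT point of $U^j_\s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Second-order KKT points are isolated, so each function has countably many. Let $\mathcal S$ be the set of points reached by one orbit of type (a) in Lemma~\ref{lem:unique}, followed by finitely many of type (b). By that lemma $\mathcal S$ is countable, and it does not depend on $\w_0$. We discard the null sets given by Lemma~\ref{lem:count} for $\Sigma_r=\pi(\mathcal S)\cap\Pi_{B_r}$ and $q_r=0$, over all choices of $k$ and of the sets $B_r$. We then take any limit chain and compare it with the process.

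Let $\epsilon>0$ be small. Lemma~\ref{lem:cone} and (C2) give a $T$ such that, for small $\delta$, the cone $\|\w/\|\w\|-\w_*\|\leq\epsilon$ is forward invariant during $[0,t_1^\delta-T]$. By \eqref{eq:early} below, $\w^\delta$ is in this cone at time $t'\delta^{2-D}$ if $t'<T_0$ is close to $T_0$. Hence the first orbit of the chain is in the cone for all $t\leq-T$. As $\epsilon$ is arbitrary, this orbit has the behavior required in Step 1. It lies in $\WW_{A_1}$ by Theorem~\ref{thm:chain}(iii), and it is unique by Lemma~\ref{lem:unique}(a).

Suppose that the chain and the process agree for $k$ regular steps, and that $\s_k$ is a local minimizer on $\WW_{A_k}$. They then have the same vectors $\bxi_j(\tau_k)$, $j\notin A_k$. Let $\tau^*\leq\infty$ be the first blow-up time under the utilities at $\s_k$. By Theorem~\ref{thm:chain}(ii), the chain has $\tau_{k+1}\leq\tau^*$. If the inequality were strict, then $A_{k+1}=A_k$, and the next orbit would lie in $\WW_{A_k}$. This is impossible, because that orbit accumulates at $\s_k$ and has smaller loss. So $\tau_{k+1}=\tau^*$. If $\tau^*<\infty$, then $\s_1,\dots,\s_k\in\mathcal S$ gives $|A_{k+1}\setminus A_1|\leq k$. Therefore exactly one neuron $j=j_k$ is added.

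Now assume that Step $k+1$ is regular. By \eqref{eq:neuron}, (C2) and Lemma~\ref{lem:cone}, there is a $T$ such that the $\epsilon$-cone around $\bu_k$ is forward invariant for $\bt_j^\delta$ during $[t_k^\delta+T,t_{k+1}^\delta-T]$, for small $\delta$. By Theorem~\ref{thm:chain}(ii), $\bt_j^\delta$ is in this cone at a slow time slightly before $\tau_{k+1}$. Along the next orbit of the chain, $\bt_j$ never vanishes, since otherwise (F1) would put the orbit in $\WW_{A_k}$. So its direction is within $\epsilon$ of $\bu_k$ for $t\leq-T$. As $\epsilon$ is arbitrary, Lemma~\ref{lem:unique}(b) identifies this orbit as $\p_{k+1}$. This proves (i) and (ii).

The loss strictly decreases along each $\p_k$. Thus, along any limit chain, the times in (iii) differ from those of the chain by convergent shifts. Every sequence has a subsequence with a limit chain, so (iii) follows. Finally, no orbit can leave a global minimizer.
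\end{proof}

\section{Implications for the Sparsity of Wide Networks}\label{sec:sparse}
Regularity is a condition on the trajectory, and it can fail, for instance when an active neuron shrinks to zero. We now drop it and ask how many neurons gradient flow can use. The first transition is handled by the following lemma.

\begin{lemma}\label{lem:core}
For almost every escaping $\w_0$, the direction $\w_*$ is a weakly second-order KKT point of $\cN$. Every weakly second-order positive KKT point of $\cN$ has at most $n(n+1)/2$ non-zero neurons in each hidden layer.
\end{lemma}

For the later transitions, the key point is (F2). The dormant neurons see a saddle point only through its signal, whose dimension is controlled by the number of neurons already recruited. Lemma~\ref{lem:count} then bounds the number of new neurons.

\begin{theorem}\label{thm:sparse}
Let $K=K(n,L,\sigma,\ell)$ be as in Theorem~\ref{thm:chain}, and put
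\[
M=(L-1)\,\frac{n(n+1)}2\,(3n+1)^{K-1}.
\]
For all widths, every data set of size $n$, and almost every escaping $\w_0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every limit chain satisfies $|A_k|\leq(3n+1)^{k-1}|A_1|\leq M$ for all $k\leq J_0$.
\item Fix $R,\tau>0$. Let $t_\delta$ be the smaller of $\hat t_\delta+\tau\delta^{1-p}$ and the first time at which $\|\w^\delta\|=R$. There is a $C$ such that, for all sufficiently small $\delta$, all but at most $M$ hidden neurons satisfy
\[
\|\bt_j^\delta(t)\|\leq C\delta\quad\text{for all }t\in[0,t_\delta].
\]
\end{enumerate}
\end{theorem}
The constant $M$ is very large, and we do not expect it to be sharp. What matters is that it does not involve the widths or the input dimension. The theorem also says more than that the learned function has a narrow representation: all but $M$ of the actual neurons stay at the scale of the initialization. When training succeeds on this time scale, we obtain an implicit bias result.

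\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:sparse}(ii), suppose that $\cL(\w^\delta(t_\delta))\to\inf\cL$. Then $\w^\delta(\infty)=\lim_{t\to\infty}\w^\delta(t)$ exists for small $\delta$. As $\delta\to0$, its distance to the set of global minimizers with at most $M$ non-zero neurons tends to zero.
\end{corollary}

Finally, we ask where recruitment on the time scale $\delta^{1-p}$ can end. The hypothesis below holds, for example, if $\sigma$ is not a polynomial and the inputs are non-zero and pairwise non-parallel. Indeed, each of the functions is then non-smooth along a different hyperplane.

\begin{proposition}\label{prop:stall}
Suppose that the functions $\ba\mapsto\sigma(\ba^\top\x_i)$ are linearly independent, and that $\cN(\w_0)>0$. One can add finitely many neurons with arbitrarily small weights to the first hidden layer of $\w_0$ so that the following holds throughout a neighborhood of the enlarged vector. In every limit chain for which $\s_{J_0}$ exists,
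\[
\ell'(\cH(\x_i;\s_{J_0}),y_i)\,\cH(\x_i;\s_{J_0})=0\quad\text{for all }i.
\]
For the square loss, this says that $\cH(\x_i;\s_{J_0})\in\{0,y_i\}$ for all $i$.
\end{proposition}

\section{Conclusion and Future Directions}\label{sec:conc}
We followed gradient flow on deep homogeneous networks past the first saddle point. Dormant neurons obey explicit equations, and they are recruited when these equations blow up. Along a regular trajectory they are recruited one at a time. In general, the number recruited on the time scale $\delta^{1-p}$ is almost surely bounded independently of the widths.

Three questions remain open. The first is whether the sparsity bound survives longer plateaus, where several dormant neurons in different layers may have to grow together. The second is whether $M$ can be taken polynomial in $n$ and $L$. The third is the case $p=1$, which includes ReLU. There the utilities are two-homogeneous, so dormant neurons grow at most exponentially and do not blow up.

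\appendix
\bigskip\noindent\textbf{Organization of the Appendix.} Appendix~\ref{app:key} collects general tools. Appendices~\ref{app:dyn} and~\ref{app:sparse} contain the remaining proofs for Sections~\ref{sec:dyn} and~\ref{sec:sparse}. Appendix~\ref{app:ex} verifies Example~\ref{ex}.

\section{Key Lemmata}\label{app:key}
We write $\nabla_SF$ for the gradient of the restriction of $F$ to the unit sphere. Part (a) of the next lemma is standard o-minimal geometry \citep{vdd}, and part (b) is Theorem 2 of \citet{kurdyka}.

\begin{lemma}\label{lem:kl}
Let $f$ be a definable $C^1$ function on an open set $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item The function $f$ has finitely many critical values. In a definable family of such functions, their number is uniformly bounded.
\item If $\Omega$ is bounded, there is a continuous increasing function $\varphi$ with $\varphi(0)=0$ such that every arc of a gradient trajectory in $\Omega$, with endpoints $\bu$ and $\bv$, has length at most $\varphi(|f(\bu)-f(\bv)|)$.
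\end{enumerate}
\end{lemma}
In particular, a bounded half-trajectory of \eqref{eq:gf}, forward or backward, converges to a critical point.

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
With $\rho=\|\bu\|$ and $\bo=\bu/\rho$,
\[
\dot\rho=\kappa F(\bo)\rho^{\kappa-1},\qquad\dot\bo=\rho^{\kappa-2}\nabla_SF(\bo),\qquad\frac{d}{dt}\rho^{2-\kappa}=-\kappa(\kappa-2)F(\bo).
\]
If $F(\bu)\leq0$ at all times, then $\rho$ does not increase. Otherwise the non-decreasing function $F(\bo)$ becomes positive, and the last equation gives the blow-up and the bound on $T$. Since $\log\rho\to\infty$, we have $\int^T\rho^{\kappa-2}dt=\infty$. So $\bo$ traverses a whole forward gradient trajectory of $\bu\mapsto F(\bu/\|\bu\|)$. By Lemma~\ref{lem:kl}(b) it converges to a critical point, at which $F>0$. The last equation then gives the rate.
\end{proof}

\begin{lemma}\label{lem:stable}
Consider a $C^1$ vector field on an $m$-dimensional manifold. Let $E$ be the set of equilibria whose linearization has at least $N$ eigenvalues with positive real part, counted with multiplicity. The points whose forward orbits converge to a point of $E$ form a set of Hausdorff dimension at most $m-N$.
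\end{lemma}
\begin{proof}
Apply the center-stable manifold theorem \citep[Theorem III.7]{shub} to the time-one map. Each point of $E$ has an open neighborhood such that all points whose forward orbits stay in it lie on one $C^1$ disc of dimension at most $m-N$. Countably many of these neighborhoods cover $E$. An orbit converging to a point of $E$ lies on one of the corresponding discs at some integer time. The claim follows because the flow maps are local diffeomorphisms.
\end{proof}

Taking $N=1$ and the field $\nabla_S\cN$ on the sphere proves the first assertion of Lemma~\ref{lem:core}.

\begin{lemma}\label{lem:values}
The loss $\cL$ has at most $K=K(n,L,\sigma,\ell)$ critical values.
\end{lemma}
\begin{proof}
Fix a critical point. Let $Z_l,H_l,G_l$ be the matrices with columns $\bz_i^l,\bh_i^l,\bg_i^l$, and put $B_{l-1}=\bW_l^\top G_l$. For hidden layers, $G_l=\sigma'(Z_l)\odot B_l$. For $1\leq l\leq L$, writing $\operatorname{row}$ for the row space,
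\begin{equation}\label{eq:compat}
\operatorname{row}Z_l\subset\operatorname{row}H_{l-1},\qquad\operatorname{row}B_{l-1}\subset\operatorname{row}G_l,\qquad G_l^\top Z_l=B_{l-1}^\top H_{l-1}.
\end{equation}
Criticality means that $G_lH_{l-1}^\top=0$ for all $l$.

In each hidden layer, select at most $2n$ neurons whose rows span $\operatorname{row}H_l$ and $\operatorname{row}G_l$, and give them the multiplier $c_j=1$. The pair $(G_l^\top Z_l,B_l^\top H_l)\in\R^{2n^2}$ is a sum of one term per neuron. Write the sum over the unselected neurons as a linear combination of at most $2n^2$ of its terms, with multipliers $c_j$. Delete all the other neurons, and multiply row $j$ of $G_l$ and $B_l$ by $c_j$. Leave $H_0,B_0,Z_L,G_L$ unchanged. This preserves \eqref{eq:compat}, as well as $H_l=\sigma(Z_l)$, $G_l=\sigma'(Z_l)\odot B_l$ and $G_lH_{l-1}^\top=0$.

With the new matrices, and with $^+$ denoting the pseudoinverse, define
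\[
\widetilde\bW_l=Z_lH_{l-1}^++(G_l^\top)^+B_{l-1}^\top(\mathrm{Id}-H_{l-1}H_{l-1}^+).
\]
By \eqref{eq:compat}, $\widetilde\bW_lH_{l-1}=Z_l$ and $\widetilde\bW_l^\top G_l=B_{l-1}$. These weights therefore form a critical point with the same outputs, and their hidden widths are at most $2n^2+2n$. Adding zero neurons makes the widths equal to $2n^2+2n$. Passing to orthonormal coordinates on the span of the inputs, and padding with zeros, makes $d=n$. The losses of this one architecture form a definable family indexed by the data, so Lemma~\ref{lem:kl}(a) applies.
\end{proof}

\begin{lemma}\label{lem:freeze}
Consider a solution of the NCF flow, or a solution of \eqref{eq:gf} inside the unit ball, whose norm satisfies $\dot\rho\geq c\rho^{D-1}$ on an interval starting at $t'$. There are $\eta,C>0$, depending only on $c$, the network and $\cL$, such that $\|\bt_j(t')\|\leq\eta\rho(t')$ implies
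\[
\|\bt_j(t)-\bt_j(t')\|\leq C\|\bt_j(t')\|^p\rho(t')^{1-p}
\]
throughout this interval.
\end{lemma}
\begin{proof}
On the unit sphere, the chain rule gives $\|\nabla_{\bt_j}\cH(\x_i;\w)\|\leq C\|\bt_j\|^p$. By homogeneity, $\|\dot\bt_j\|\leq C\rho^{D-1-p}\|\bt_j\|^p$, and so $\|d\bt_j/d\rho\|\leq C\rho^{-p}\|\bt_j\|^p$. Since $p>1$, integration gives the bound for as long as $\|\bt_j\|\leq2\|\bt_j(t')\|$. For small $\eta$ the bound is at most $\|\bt_j(t')\|/2$, so this condition never fails.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\bu$ be a second-order positive KKT point of a $\kappa$-homogeneous $C^2$ function $F$. For every sufficiently small $\epsilon>0$, the cone $\|\bt/\|\bt\|-\bu\|\leq\epsilon$ is forward invariant for $\dot\bt=\nabla F(\bt)+\be(t)$, and $\|\bt\|$ increases in it, as long as $\|\be\|\leq\Delta\epsilon\|\bt\|^{\kappa-1}/4$.
\end{lemma}
\begin{proof}
Put $\rho=\|\bt\|$ and $\bo=\bt/\rho$. Taylor's theorem and \eqref{eq:kkt} give $\langle\nabla_SF(\bo),\bo-\bu\rangle\leq-\frac\Delta2\|\bo-\bu\|^2$ near $\bu$, as in \citet{kh_beyond}. On the boundary of the cone we therefore have $\frac{d}{dt}\|\bo-\bu\|^2\leq-\frac\Delta2\epsilon^2\rho^{\kappa-2}<0$. Inside it, $\dot\rho\geq(\kappa F(\bo)-\Delta\epsilon/4)\rho^{\kappa-1}>0$.
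\end{proof}

\section{Proofs Omitted from Section~\ref{sec:dyn}}\label{app:dyn}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $\bu(t)$ be the NCF flow, and let $\nu=\cN(\w_*)$. For all $t'<T_0$ close to $T_0$, we have $\cN(\bu/\|\bu\|)>\nu/2$ at $t'$, and $\|\bt_j\|/\|\bu\|$ is arbitrarily small for $j\notin A_1$. By Lemma~\ref{lem:freeze}, these $\bt_j$ are bounded. Applying that lemma again as $t'\to T_0$ shows that they converge.

We have $\nabla\cL(\w)=-\nabla\cN(\w)+O(\|\w\|^{2D-1})$ near the origin. By Gr\"onwall's inequality,
\begin{equation}\label{eq:early}
\w^\delta(t\delta^{2-D})/\delta\to\bu(t)\quad\text{uniformly on }[0,t'].
\end{equation}
Write $\w^\delta=\rho\bo$ with $\|\bo\|=1$, and consider times after $t'\delta^{2-D}$. If $r_0$ is small, then as long as $\cN(\bo)\geq\nu/4$ and $\rho\leq r_0$,
\[
\dot\rho\geq\frac\nu2\rho^{D-1},\qquad\frac{d}{dt}\cN(\bo)\geq-C\rho^{2D-2}.
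\]
So $\cN(\bo)$ decreases by at most $Cr_0^D/\nu<\nu/4$ in total, and these inequalities hold until $\rho=r_0$. This takes time at most $C(\delta\|\bu(t')\|)^{2-D}$, of which $O(1)$ is spent above any fixed radius. Lemma~\ref{lem:freeze} and \eqref{eq:early} give the bound $O(\delta)$, and also
\[
\limsup_{\delta\to0}\|\bt_j^\delta(\hat t_\delta)/\delta-\bt_j(\bu(t'))\|\leq C\|\bu(t')\|^{1-p}.
\]
Letting $t'\to T_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{Existence.} Suppose that the chain has been constructed up to $\s_k$, and let $c_k=\cL(\s_k)$. For $k=0$, read $t_0^\delta+T$ as $0$ and $\p_0$ as the constant $\mathbf 0$. Take $\varphi$ from Lemma~\ref{lem:kl}(b) for the unit ball around $\s_k$. Choose $\epsilon>0$ such that $\varphi(2\epsilon)<1/2$ and $[c_k-\epsilon,c_k)$ contains no critical value. For large $T$ and then small $\delta$, the point $\w^\delta(t_k^\delta+T)$ is within $1/4$ of $\s_k$, and its loss is within $\epsilon/2$ of $c_k$. Let $t_{k+1}^\delta\leq\infty$ be the first time at which the loss equals $c_k-\epsilon$. Until then, the trajectory stays within $3/4$ of $\s_k$.

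Suppose that $t_{k+1}^\delta=\infty$ along a subsequence. Then $\w^\delta$ converges to a critical point, whose loss must be at least $c_k$. Its length after time $t_k^\delta+T$ is at most $\varphi(\cL(\w^\delta(t_k^\delta+T))-c_k)$. This gives (C2) with $J=k$. By Lemma~\ref{lem:first}, this case does not occur for $k=0$.

Otherwise, pass to a subsequence along which $\w^\delta(t_{k+1}^\delta)$ converges, and let $\p_{k+1}$ be the solution through the limit. It is not constant, because $c_k-\epsilon$ is not a critical value. Since $\cL(\p_k)\geq c_k$, we have $t_{k+1}^\delta-(t_k^\delta+T)\to\infty$. Hence $\p_{k+1}(t)$ exists and is bounded for $t\leq0$, with loss at most $c_k$. Its limit at $-\infty$ is a critical point, so the loss there equals $c_k$. The length of $\w^\delta$ on $[t_k^\delta+T,t_{k+1}^\delta-T]$ has upper limit at most
\[
\varphi\big(\cL(\p_k(T))-\cL(\p_{k+1}(-T))\big),
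\]
which tends to $0$ as $T\to\infty$. This proves (C2) and $\p_{k+1}(-\infty)=\s_k$. If $\p_{k+1}$ is unbounded we stop, and otherwise we continue from its limit $\s_{k+1}$. In any chain, $\cL(\s_0)>\dots>\cL(\s_{J-1})$ are critical values, so $J\leq K$ by Lemma~\ref{lem:values}. A further subsequence gives (C3).

\emph{Dormant neurons.} Take any limit chain. By Lemma~\ref{lem:first} and (C2), $J\geq1$. By (C1) and (C2), the trajectory first reaches any sufficiently small fixed radius at time $t_1^\delta+O(1)$. Hence $t_1^\delta=\hat t_\delta+O(1)$, and (i) follows.

Put $\bxi_j^\delta(\tau)=\bt_j^\delta(t_1^\delta+\tau\delta^{1-p})/\delta$ and $\pi^\delta(\tau)=\pi(\w^\delta(t_1^\delta+\tau\delta^{1-p}))$. By \eqref{eq:neuron} and homogeneity,
\begin{equation}\label{eq:slowdelta}
\frac{d\bxi_j^\delta}{d\tau}=\nabla U^j_{\pi^\delta(\tau)}(\bxi_j^\delta).
\end{equation}
Consider this equation up to a fixed slow time smaller than $\sup I$, or up to the slow time $\delta^{p-1}(t_k^\delta+T-t_1^\delta)$, which tends to $\tau_k$. By (C1) and (C2), the signals are uniformly bounded there. They converge to $\pi(\s_r)$ locally uniformly on each $(\tau_r,\tau_{r+1})$, and hence they converge in $L^1$. While $\bxi_j^\delta$ is bounded, it changes by $o(1)$ over slow intervals of vanishing length. In particular $\bxi_j^\delta(0)\to\bze_j$, by Lemma~\ref{lem:first}. Gr\"onwall's inequality now shows that $\bxi_j^\delta$ stays bounded and converges to $\bxi_j$, provided $T_j$ exceeds the limiting endpoint. This proves (iii) and the convergence in (ii).

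\emph{Blow-up occurs only at transitions.} Suppose that $\tau_k<T_j<\tau_{k+1}$, and put $U=U^j_{\s_k}$. By Lemma~\ref{lem:blow}, $U(\bxi_j/\|\bxi_j\|)$ has a positive limit. By Lemma~\ref{lem:kl}(a), we may choose $c>0$ below this limit such that $\nabla_SU\neq0$ on the compact set $\{\|\bo\|=1,\ U(\bo)=c\}$. If $\pi$ is close to $\pi(\s_k)$, then $\langle\nabla_SU,\nabla_SU^j_\pi\rangle>0$ on that set, and $U^j_\pi(\bo)\geq c/2$ at all unit vectors with $U(\bo)\geq c$.

Fix $\tau'\in(\tau_k,T_j)$ and $\tau''\in(T_j,\tau_{k+1})$. For small $\delta$, the cone $U(\bxi/\|\bxi\|)\geq c$ is forward invariant for \eqref{eq:slowdelta} on $[\tau',\tau'']$, and $d\|\bxi\|/d\tau\geq c\|\bxi\|^p$ inside it. If $\tau'$ is close to $T_j$, then $\bxi_j^\delta(\tau')$ lies in this cone and is so large that $\bxi_j^\delta$ blows up before $\tau''$. This contradicts the global existence of $\w^\delta$.
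\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
We may assume that $Z$ is Borel and, by Lemma~\ref{lem:stable}, that $\w_*$ is weakly second-order. Write the NCF flow as $(\bv,\bz)\in\WW_A\oplus\WW_A^\perp$, and put $\bv=e^r\bo$ with $\|\bo\|=1$. Let $\Lambda=\bo^\top\nabla_\bv\cN$, which equals $\lambda=D\cN(\w_*)>0$ at $(\w_*,\mathbf 0)$. While $(\bo,e^{-r}\bz)$ is near that point, we can use $r$ as time:
\[
\frac{d\bo}{dr}=\Phi(\bo,e^{-r}\bz),\qquad\frac{d\bz}{dr}=e^r\Psi(\bo,e^{-r}\bz),\qquad\text{where }\ \Phi=\frac{\nabla_\bv\cN}\Lambda-\bo,\quad\Psi=\frac{\nabla_\bz\cN}\Lambda.
\]
Both $\Phi$ and $\Psi$ are $C^1$. For $\bq\perp\w_*$ in $\WW_A$, the weak second-order condition gives
\[
\bq^\top\partial_{\bo}\Phi(\w_*,\mathbf 0)\bq=\bq^\top\nabla^2\cN(\w_*)\bq/\lambda-\|\bq\|^2\leq0.
\]
So there is a compact product neighborhood $V$ of $(\w_*,\mathbf 0)$ on which $\Lambda\geq\lambda/2$ and
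\[
\langle\Phi(\bo,\bm\eta)-\Phi(\bo',\bm\eta),\bo-\bo'\rangle\leq\tfrac12\|\bo-\bo'\|^2.
\]
As in \eqref{eq:neuron}, each $\nabla_{\bt_j}\cN$ is a sum of $p$-homogeneous $C^1$ functions of $\bt_j$, with coefficients that are $C^1$ in the weights. Hence $\|\partial_{\bo}\Psi\|\leq C\|\bm\eta\|^p$ and $\|\partial_{\bm\eta}\Psi\|\leq C\|\bm\eta\|^{p-1}$ on $V$.

For an integer $Q$, let $E$ be the Borel set of states with $r\geq r_*$ whose entire forward orbits satisfy $(\bo,e^{-r}\bz)\in V$ and $\|\bz\|\leq Q$. The number $r_*=r_*(V,Q)\geq0$ is chosen below. By Lemma~\ref{lem:freeze}, $\bz$ converges along each such orbit, and its limit $\bze$ is a Borel function on $E$. Take two distinct states in $E$ with the same $\bv$, and let $r_1=\log\|\bv\|$. Along their orbits, $a(r)=\|\bo-\bo'\|$ and $b(r)=\|\bz-\bz'\|$ satisfy
\[
a(r_1)=0,\qquad\frac{da}{dr}\leq\frac a2+Ce^{-r}b,\qquad\Big\|\frac{d(\bz-\bz')}{dr}\Big\|\leq Ce^{-r}(a+b),
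\]
where we used $p\geq2$. As long as $b\leq2b(r_1)$, the first inequality gives $a\leq Cb(r_1)e^{r/2}$. The second then bounds the total change of $\bz-\bz'$ by $Cb(r_1)e^{-r_*/2}$, which is at most $b(r_1)/2$ for large $r_*$. These bounds therefore hold for all $r\geq r_1$, and
\[
\|\bze-\bze'\|\geq\tfrac12\|\bz(r_1)-\bz'(r_1)\|.
\]
On each slice of $E$ with fixed $\bv$, the map $\bz\mapsto\bze$ thus has a Lipschitz inverse. So the preimage of $Z$ is null in each slice, and it is null in $E$ by Fubini's theorem.

The interiors of countably many sets $V$ cover all the possible points $(\w_*,\mathbf 0)$. By Lemma~\ref{lem:first}, each orbit under consideration belongs to one of the resulting countably many sets $E$ at some rational time. The flow maps are local diffeomorphisms, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $N=|B_{k+1}\setminus B_1|$ and $q=k+q_1+\dots+q_k$. For $j\in B_{r+1}\setminus B_r$, keep only the coordinates of $\bxi_j$ that join $j$ to the input, to the output, or to a neuron of $B_r$. By (F2), the other coordinates are constant before time $\tau_{r+1}$ and do not affect the kept ones. A weight joining two of these $N$ neurons is kept only for the one that is recruited strictly later. So the kept coordinates of different neurons are disjoint. Let $m$ be their total number.

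Consider a chain as in the statement, and put $\pi_r=\pi(\s_r)$. For $j\in B_{r+1}\setminus B_r$, Theorem~\ref{thm:chain}(ii) gives $T_j=\tau_{r+1}>\tau_r$. For $\tau\in[\tau_r,\tau_{r+1})$, define
\[
\bv_j(s)=(\tau_{r+1}-\tau)^{1/(p-1)}\bxi_j(\tau),\qquad s=\log\frac{\tau_{r+1}-\tau_r}{\tau_{r+1}-\tau}\in[0,\infty).
\]
Then
\begin{equation}\label{eq:selfsim}
\frac{d\bv_j}{ds}=\nabla U^j_{\pi_r}(\bv_j)-\frac{\bv_j}{p-1}.
\end{equation}
By Lemma~\ref{lem:blow}, $\bv_j(s)$ converges to a non-zero equilibrium $\bv_j^*$. Euler's identity gives $\nabla^2U^j_{\pi_r}(\bv_j^*)\bv_j^*=\frac p{p-1}\bv_j^*$. So the linearization of \eqref{eq:selfsim} at $\bv_j^*$ has the eigenvalue $1$.

Run the $N$ equations \eqref{eq:selfsim} together, and add $\pi_1,\dots,\pi_k,\tau_2,\dots,\tau_{k+1}$ as variables with zero derivative. In each of countably many charts for $\Sigma_1\times\dots\times\Sigma_k$, this is a $C^1$ system of dimension at most $q+m$. Its linearization is block triangular, so the limiting equilibrium has at least $N$ positive eigenvalues. By Lemma~\ref{lem:stable}, the possible initial states lie in a set of Hausdorff dimension at most $q+m-N<m$.

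The initial state determines the $m$ kept coordinates of $\bze$. Indeed, $\bxi_j(\tau_r)=(\tau_{r+1}-\tau_r)^{-1/(p-1)}\bv_j(0)$, and we solve \eqref{eq:slow} backward through the earlier plateaus. This is a composition of flow maps, so it is $C^1$ on an open domain and does not increase Hausdorff dimension. The kept coordinates therefore lie in a fixed null subset of $\R^m$. Hence $\bze$ lies in a fixed null subset of $\WW_{B_1}^\perp$, and Lemma~\ref{lem:memory} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
In case (b), write the points of $\WW_{A\cup\{j\}}$ as $(\bv,\bt)$, where $\bv\in\WW_A$ and $\bt$ consists of the remaining weights. By (F2), $\bu$ is supported on these remaining weights. Put $F=U^j_\s$, $\kappa=p+1$, $\cL_0(\bv)=\cL(\bv,\mathbf 0)$ and $\rho=\|\bt\|$. As $(\bv,\bt)\to(\s,\mathbf 0)$,
\begin{align}
&\nabla_{\bt}\cL=-\nabla F(\bt)+o(\rho^{\kappa-1}),\quad\nabla^2_{\bt\bt}\cL=-\nabla^2F(\bt)+o(\rho^{\kappa-2}),\quad\nabla^2_{\bv\bt}\cL=O(\rho^{\kappa-1}),\label{eq:exp1}\\
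&\nabla_\bv\cL=\nabla\cL_0(\bv)+O(\rho^\kappa),\quad\nabla^2_{\bv\bv}\cL=\nabla^2\cL_0(\bv)+O(\rho^\kappa).\label{eq:exp2}
\end{align}
Here \eqref{eq:exp1} follows from \eqref{eq:neuron} and the smoothness of the signal. For \eqref{eq:exp2}, note that neuron $j$ adds $\bb_j\sigma(\ba_j^\top\bh_i^{l-1})$ to the next pre-activations. This term and its first two derivatives in $\bv$ are $O(\rho^\kappa)$, and the loss has a locally Lipschitz Hessian as a function of $\bv$ and the added term. In case (a) there is no variable $\bv$, and \eqref{eq:exp1} holds with $\bt=\w$, $F=\cN$ and $\kappa=D$. We treat both cases together. Let $\lambda=\kappa F(\bu)$, and decrease $\Delta$ so that $\Delta<\lambda$.

\emph{An invariant tube.} Let $\mathcal M$ be the manifold of minimizers of $\cL_0$ near $\s$, and let $E=\cL_0(\bv)-\cL_0(\s)$. By the Morse--Bott condition, $\sqrt E$, $\|\nabla\cL_0\|$ and $\operatorname{dist}(\bv,\mathcal M)$ are comparable near $\s$, and $\nabla^2\cL_0\succeq-C\sqrt E\,\mathrm{Id}$. By \eqref{eq:exp2},
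\begin{equation}\label{eq:energy}
\dot E\leq-cE+C\rho^{2\kappa}.
\end{equation}
Choose $\epsilon$ small and then $\rho_1$ small, and define
\[
\mathcal T=\big\{0<\rho\leq\rho_1,\ \ \|\bt/\rho-\bu\|\leq\epsilon,\ \ \|\bv-\s\|\leq\rho,\ \ E\leq\rho^{2\kappa-1}\big\}.
\]
Below, $o(1)$ denotes quantities that these choices make uniformly as small as we wish on $\mathcal T$. In $\mathcal T$ we have $\dot\rho=(\lambda+o(1))\rho^{\kappa-1}$ and $\|\dot\bv\|\leq C\rho^{\kappa-1/2}$. Together with Lemma~\ref{lem:cone} and \eqref{eq:energy}, this shows that a trajectory in $\mathcal T$ stays there until it reaches $\rho=\rho_1$.

\emph{Growth of perturbations.} In $\mathcal T$, the direction of the flow is $(\mathbf 0,\bu)+o(1)$. By \eqref{eq:kkt}, \eqref{eq:exp1} and \eqref{eq:exp2}, every vector $\bq$ orthogonal to $\nabla\cL$ satisfies
\[
-\bq^\top\nabla^2\cL\,\bq\leq(\lambda-\Delta+o(1))\rho^{\kappa-2}\|\bq\|^2.
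\]
Let $\bq(t)$ solve the variational equation $\dot\bq=-\nabla^2\cL\,\bq$, and let $\bq_\perp$ be its component orthogonal to $\nabla\cL$. Since $\nabla\cL$ solves the same equation, $\frac12\frac d{dt}\|\bq_\perp\|^2=-\bq_\perp^\top\nabla^2\cL\,\bq_\perp$. So $\|\bq_\perp\|/\rho^{1-\beta}$ is non-increasing, where $\beta=\Delta/(2\lambda)$. The level sets of $\rho$ are almost orthogonal to the flow. Hence the flow from $\mathcal T\cap\{\rho=\rho_0\}$ to $\{\rho=\rho_1\}$ multiplies the lengths of curves by at most $2(\rho_1/\rho_0)^{1-\beta}$.

\emph{Conclusion.} Take two solutions with the stated behavior. For very negative times, $\dot\rho\geq c\rho^{\kappa-1}$ along each. Integrating \eqref{eq:energy} from $-\infty$ gives $E\leq C\rho^{2\kappa}$. Thus $\|\dot\bv\|\leq C\rho^\kappa$ and $\|\bv-\s\|\leq C\rho^2$. For small $\rho_0$, join the points of the two solutions at level $\rho_0$ as follows. Move $\bv$ to a nearest point of $\mathcal M$, then along $\mathcal M$, and then to the other value of $\bv$. Finally, move $\bt$ along a great circle. This curve lies in $\mathcal T\cap\{\rho=\rho_0\}$ and has length $O(\rho_0)$. The two solutions therefore cross $\{\rho=\rho_1\}$ at distance $O(\rho_0^\beta)$ from each other. Letting $\rho_0\to0$ shows that they cross it at the same point.
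\end{proof}

\section{Proofs Omitted from Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
The first assertion was proved after Lemma~\ref{lem:stable}. Let $\w_*$ be a positive KKT point, and fix a hidden layer $l$. Let $\bm\chi_j\in\R^n$ be the activations of neuron $j$ on the training inputs, and let $\widehat G$ have columns $\partial\cN/\partial\bz_i^{l+1}$. The KKT equation gives $\lambda\bb_j=\widehat G\bm\chi_j$. The contribution of neuron $j$ to the next pre-activations is therefore
\[
\bb_j\bm\chi_j^\top=\lambda^{-1}\widehat G\bm\chi_j\bm\chi_j^\top.
\]
These matrices lie in a space of dimension at most $n(n+1)/2$. If more neurons than that are non-zero, there is a non-trivial relation $\sum_jc_j\bb_j\bm\chi_j^\top=0$ among them.

Define $\w(s)$ by multiplying each of these $\bt_j$ by $(1+sc_j)^{1/(p+1)}$. The next pre-activations do not change, so $\cN(\w(s))$ is constant. Hence $\w'(0)$ is orthogonal to $\nabla\cN(\w_*)=\lambda\w_*$. Moreover,
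\[
\|\w(s)\|^2=\text{const}+\sum_j(1+sc_j)^{2/(p+1)}\|\bt_j\|^2.
\]
At $s=0$, this has zero first derivative and, since $p>1$, negative second derivative. So $\cN(\w(s)/\|\w(s)\|)=\cN(\w_*)\|\w(s)\|^{-D}$ has a positive second derivative at $0$, and $\w_*$ is not weakly second-order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Discard the null set of Lemma~\ref{lem:core}, and the null sets of Lemma~\ref{lem:count} for $\Sigma_r=\Pi_{B_r}$, over all choices of $k$ and of the sets $B_r$. Since $\cN(\w_*)>0$, the set $A_1$ meets every hidden layer, so $|A_r|\geq2$. For $k<J_0$, every limit chain therefore satisfies
\[
|A_{k+1}|\leq|A_1|+\sum_{r=1}^k\big(1+n(2|A_r|+1)\big)\leq|A_1|+3n\sum_{r=1}^k|A_r|.
\]
By induction, $|A_k|\leq(3n+1)^{k-1}|A_1|$. Together with $J_0\leq K$ and Lemma~\ref{lem:core}, this proves (i).

If (ii) fails, there are a sequence $\delta\to0$ and $M+1$ fixed neurons for which $\sup_{[0,t_\delta]}\|\bt_j^\delta\|/\delta\to\infty$. Pass to a subsequence with a limit chain. By (i), one of these neurons is not in $A_{J_0}$. If $\s_{J_0}$ exists, then Theorem~\ref{thm:chain}(ii) gives $T_j=\infty$ for this neuron. Parts (ii) and (iii) of that theorem then show that it is $O(\delta)$ until time $\hat t_\delta+\tau\delta^{1-p}$. Otherwise $\p_{J_0}$ is unbounded, so $t_\delta\leq t_{J_0}^\delta+T$ for some fixed $T$, and part (iii) applies. Both cases give a contradiction.
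\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Lemma~\ref{lem:kl}(b) on the ball of radius $R+1$. For small $\delta$, the trajectory after $t_\delta$ stays in this ball, and its length is at most $\varphi(\cL(\w^\delta(t_\delta))-\inf\cL)$, which tends to $0$. So $\w^\delta(\infty)$ exists and has the same accumulation points as $\w^\delta(t_\delta)$. These are global minimizers, and they have at most $M$ non-zero neurons by Theorem~\ref{thm:sparse}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
The first-layer utilities $U(\ba,\bb)=\sum_i(\bb^\top\bg_i^2)\sigma(\ba^\top\x_i)$ lie in a finite-dimensional space that does not depend on $m_1$. They are odd in $\bb$, so $\|U\|=\max_{\|\bt\|=1}U(\bt)$ is a norm on this space. Hence $\|\nabla U(\bt)\|\leq C_0\|U\|\|\bt\|^p$. Choose $\epsilon\in(0,1/4)$ with $2^{p+2}C_0\epsilon\leq1$. Then $U\geq\|U\|/2$ at all points within $2\epsilon$ of a maximizer on the sphere.

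Let $\mathcal G$ be a finite $\epsilon$-net of the unit sphere. Add $K$ groups of neurons, where the weights of group $k$ are the points of $r_k\mathcal G$. The architecture is now fixed, and we choose $r_1$ and all the ratios $r_{k+1}/r_k$ sufficiently small. In a small neighborhood of the enlarged vector, $\cN$ is bounded below by a positive constant. By Lemma~\ref{lem:freeze} with $t'=0$, each added neuron is dormant, and $\bze_j$ is within $\epsilon r_k/2$ of its nominal value if $j$ is in group $k$.

Take a limit chain in which $\s_{J_0}$ exists, and let $U_k$ be the first-layer utility at $\s_k$. We claim that at each time $\tau_k$, $k\leq J_0$, every neuron of a group $k'\geq k$ is within $\epsilon r_{k'}$ of its nominal value. Suppose that this holds up to $k$. If $U_k=0$, these neurons do not move during plateau $k$. Otherwise, some neuron of group $k$ has $U_k(\bxi_j)\geq\|U_k\|r_k^{p+1}/2$ and $\|\bxi_j\|\leq2r_k$ at time $\tau_k$. It cannot blow up before $\tau_{k+1}$, by Theorem~\ref{thm:chain}(ii). So Lemma~\ref{lem:blow} gives
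\begin{equation}\label{eq:short}
\|U_k\|(\tau_{k+1}-\tau_k)\leq8r_k^{1-p}.
\end{equation}
During this plateau, a neuron of group $k'>k$ therefore moves by at most $Cr_{k'}^pr_k^{1-p}\leq\epsilon r_{k'}/(2K)$. Summing these displacements proves the claim.

Since $\tau_{J_0+1}=\infty$, inequality \eqref{eq:short} forces $U_{J_0}=0$. By linear independence, $\bg_i^2=\mathbf 0$ at $\s_{J_0}$ for all $i$. The output $f_i=\cH(\x_i;\s_{J_0})$ is $p^{L-2}$-homogeneous as a function of $\bz_i^2$. So Euler's identity gives $0=(\bg_i^2)^\top\bz_i^2=-p^{L-2}\ell'(f_i,y_i)f_i$.
\end{proof}

\section{Additional Results}\label{app:ex}
\begin{proof}[Proof of Example~\ref{ex}]
Let $A_k$ consist of the first $k$ neurons of the first hidden layer and the first neuron of every other hidden layer. On $\WW_{A_k}$, neuron $j\leq k$ has a single outgoing weight $b_j$. If the remaining weights in layers $3,\dots,L$ are positive, then
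\[
\cH(\x;\w)=(\x^\top M\x)^P,\qquad M=\gamma\sum_{j\leq k}b_j\ba_j\ba_j^\top,
\]
where $\gamma$ is a product of positive powers of those weights. Write the loss as $G(M)$, and let $E_j=\be_j\be_j^\top$, where the $\be_j$ are the coordinate vectors.

\emph{The saddle points.} At $\eta=0$ and $M=E_1$, the Hessian of $G$ is the form $S\mapsto2P^2\sum_i(\x_i^\top S\x_i)^2$. It is positive definite on symmetric matrices, because a quadratic polynomial is determined by its values on the grid. For small $\eta$, the function $G$ is therefore uniformly strongly convex on a fixed ball around $E_1$, with minimizer $M_*$. Let $M_k$ minimize $G$ over the matrices of this ball that lie in the span of $E_1,\dots,E_k$. Then $M_d=M_*$ and $M_k=M_*+O(\eta^k)$. So the $j$th diagonal entry of $M_k$ is $\eta^{j-1}(1+O(\eta))$ for $j\leq k$.

The data are invariant under the sign changes $c_j\mapsto-c_j$. Hence $R_k=-\nabla G(M_k)$ is diagonal, and its first $k$ entries vanish by optimality. The variables $c_j^2$ are independent under the uniform distribution on the grid. Linearizing the optimality conditions therefore gives, for $k<d$ and some constant $c>0$,
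\[
\x^\top(M_*-M_k)\x=\eta^k\epsilon^2(c_{k+1}^2-\tfrac23)+O(\eta^{k+1}),\qquad R_k=\eta^k\big(cE_{k+1}+O(\eta)\big).
\]
Since $R_kM_k=0$, the matrix $M_k$ is a critical point of $G$ on the manifold of positive semidefinite matrices of rank $k$. The curvature of this manifold contributes $O(\|R_k\|/\eta^{k-1})=O(\eta)$ to the Hessian, so $M_k$ is a non-degenerate minimum. At a point of $\WW_{A_k}$ that represents $M_k$ with all $b_j>0$, the map $\w\mapsto M$ is a submersion onto this manifold. Such a point is therefore a Morse--Bott local minimizer. The first-layer utility there is $\gamma b\,\ba^\top R_k\ba$, where $b$ is the weight to the active neuron of the second layer. The top eigenvalue of $R_k$ is positive and simple. So the unit vector $\bu_k$ with $\ba=\sqrt{2/3}\,\be_{k+1}$ and $b=1/\sqrt3$ is a second-order KKT point of this utility.

\emph{The first direction.} On $\WW_{A_1}$, the NCF is $2(\gamma b_1)^P\sum_iy_i(\ba_1^\top\x_i)^{2P}$. By symmetry and $(2P-1)\epsilon^2<1$, the sum has a non-degenerate local maximum on the unit sphere at $\be_1$. A monomial in all the variables has a non-degenerate maximum on the positive part of the sphere. Also, the rows of $\nabla^2\cN$ that correspond to dormant weights vanish on $\WW_{A_1}$. Hence $\cN$ has a second-order positive KKT point $\w_*\in\WW_{A_1}$, with $\ba_1$ a positive multiple of $\be_1$ and with positive remaining weights.

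\emph{The orbits.} For $j\geq2$, negating both the $j$th column and the $j$th row of $\bW_1$ is an orthogonal symmetry of $\cL$. It fixes $\w_*$, the direction $\bu_k$ placed in neuron $k+1$, and, by induction, $\s_k$. By Lemma~\ref{lem:unique}, it fixes the corresponding orbits pointwise. So $\ba_j$ is parallel to $\be_j$ along them. The conserved quantities in (F3) are zero on these orbits, and by (F1) no recruited neuron vanishes at a finite time. So the $b_j$ and the upper weights stay positive, and the weights are bounded whenever $M$ is.

Along $\p_1$ we have $M=\mu E_1$ and $G=\sum_i(\mu^P-y_i)^2$, so $\s_1$ represents $M_1$. Along $\p_{k+1}$ we have $G(M)<G(M_k)=O(\eta^{2k})$. By continuity and strong convexity, $M$ stays within $O(\eta^k)$ of $M_*$. The orbit is thus bounded, and the first $k$ entries of its limit are positive. Entry $k+1$ is also positive, since the limiting loss is below $G(M_k)$. Criticality now shows that $\s_{k+1}$ represents $M_{k+1}$.

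\emph{The initializations.} Start from $\w_*$, and give neuron $j$ of the first layer the weights $r_j\bu_{j-1}$ for $2\leq j\leq d$, where $r_2$ and all the ratios $r_{j+1}/r_j$ are sufficiently small. Allow any perturbation that is sufficiently small compared with $r_d$. By Lemma~\ref{lem:cone}, the NCF flow converges in direction to $\w_*$. By Lemma~\ref{lem:freeze}, the dormant weights change by an arbitrarily small relative amount. By induction, neuron $k+1$ starts plateau $k$ in a small cone around $\bu_k$. It then blows up in direction $\bu_k$ within slow time $O(1/r_{k+1})$. During this time, a dormant neuron of size $r\ll r_{k+1}$, in any layer, moves by only $O(r^2/r_{k+1})$. So neurons $2,\dots,d$ are recruited in this order, without ties. The orbits exist by the proof of Theorem~\ref{thm:one}, which discards null sets only to exclude ties. All $d$ steps are regular, and $\cL(\s_d)=G(M_*)=0$.
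\end{proof}

\end{document}
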